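\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Proof of Noether's Theorem for\\
       Discrete-Time Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of Torres's theorem that a quasi-invariant
discrete-time optimal control problem has integrals of motion. The
increment of each integral is identified with the derivative of a
function of one real variable at a maximum point. Derivatives with
respect to the control are not used. We assume that the data have
jointly continuous derivatives with respect to the state, and that
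the transformed controls stay in the control set and are continuous
in each parameter at zero. Torres's proof tacitly takes them to be
differentiable, and an example shows that continuity cannot be
omitted. The corollaries for first-order and higher-order discrete
variational problems with $C^1$ Lagrangians follow from the same
identity.
\end{abstract}

\vspace*{0.5cm}

\noindent \textbf{Keywords:} Noether's theorem, discrete-time optimal
control, Pontryagin extremals, quasi-invariance, Fermat's rule,
discrete calculus of variations.

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

A continuous symmetry of a variational problem produces a quantity
that stays constant along its extremals. This discovery of Noether
\cite{Noether} has been carried over to optimal control in continuous
time (see, e.g., \cite{Djukic,Schaft,Sussmann,TorresEJC}), including
problems that are invariant only to first order in the parameters
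\cite{TorresQuasi}, and to discrete variational problems and discrete
mechanics \cite{Logan,Maeda,MarsdenWest}. For optimal control in
discrete time the result is due to Torres \cite[Theorem~3.1]{Torres}.
His theorem allows control constraints, abnormal extremals, gauge
terms, several parameters, transformations depending on the control,
and invariance to first order only. Later versions treat time scales
\cite{MalinowskaSidiAmmi}, discrete fractional systems \cite{Bourdin},
and variational integrators for control-affine problems
\cite{Konopik}.

The proof in \cite{Torres} is an elementary computation in several
stages. The invariance identities for the cost and for the dynamics
are each expanded by the chain rule. The adjoint system is substituted
in the first expansion. The maximality condition is differentiated to
get an auxiliary relation between the control terms, and the three
resulting equations are combined. The proof of
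\cite[Theorem~3.4]{MalinowskaSidiAmmi} follows the same plan, with
stationarity in place of maximality. The most economical earlier
argument we know is the standard one in continuous time, recalled in
\cite[\S 2.2]{RochaTorres} for normal extremals and open control sets
(cf.\ \cite{Djukic}). It expresses invariance as one identity for the
Hamiltonian, expands that identity in all variables, and removes the
control term by means of $\partial H/\partial u=0$. All these proofs
differentiate the transformed control and then have to eliminate its
derivative, which does not occur in the conclusion.

Here that derivative is never introduced, so there is nothing to
eliminate. We evaluate the Hamiltonian at the \emph{original state}
and the \emph{transformed control}. As a function of the parameter,
this has a maximum at zero. We observe that its derivative there is
the increment of the Noether quantity, so Fermat's rule is already
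the conservation law.

The ingredients have precedents. The function just described is the
one from which Torres gets his auxiliary relation. Merging the
invariance identities into one for the Hamiltonian belongs to the
standard argument. Changing the state with the control held fixed,
so as not to differentiate the control, is the device behind envelope
theorems \cite{Danskin,MilgromSegal}. Our contribution is to assemble
them into the single relation \eqref{eq:key} below.

The proof needs jointly continuous state derivatives of the data, and
transformed controls that stay in the control set and are continuous
in each parameter at zero. This is less than the proof in
\cite{Torres} uses. The definition printed there does not mention any
regularity of the transformed controls, but without some such
condition the statement is false (Example~\ref{ex:jump}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Discrete-Time Optimal Control}

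We use the notation of \cite{Torres}. Let $M$ and $N\ge 1$ be
integers, let $K=\{M,\ldots,M+N-1\}$, and let $\Omega$ be any subset
of $\mathbb{R}^r$. Problem $(P)$ is
\begin{gather*}
\sum_{k\in K} L(k,x(k),u(k)) \longrightarrow \mathrm{extr}\,,\\
x(k+1)=\varphi(k,x(k),u(k))\,,\quad u(k)\in\Omega\,,\quad k\in K\,,
\end{gather*}
with states $x(k)\in\mathbb{R}^n$ and prescribed values of $x(M)$ and
$x(M+N)$. A pair of sequences $(x(\cdot),u(\cdot))$ meeting these
constraints is \emph{admissible}. Our hypothesis on the data is the
following.
\begin{description}
\item[(A)] For each $k\in K$, the functions $L$ and $\varphi$ are
differentiable in $x$, and $\partial L/\partial x$ and
$\partial\varphi/\partial x$ are continuous in
$(x,u)\in\mathbb{R}^n\times\Omega$.
\end{description}

\begin{remark}
In \cite{Torres} the data are continuously differentiable in $(x,u)$,
which implies (A). The convexity assumptions made there will not be
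needed.
\end{remark}

Given a number $\psi_0$ and vectors
$\psi(M+1),\ldots,\psi(M+N)\in\mathbb{R}^n$, we write the Hamiltonian
at time $k$ as
\begin{equation*}
H_k(x,u)=\psi_0 L(k,x,u)+\psi(k+1)\cdot\varphi(k,x,u)\,.
\end{equation*}

\begin{definition}
An \emph{extremal} of $(P)$ is an admissible pair together with
multipliers $\psi_0\le 0$ and $\psi(\cdot)$ for which the adjoint
system
\begin{equation}
\label{eq:adj}
\psi(k)=\frac{\partial H_k}{\partial x}(x(k),u(k))
\end{equation}
and the maximality condition
\begin{equation}
\label{eq:max}
H_k(x(k),v)\le H_k(x(k),u(k))\quad\text{for all } v\in\Omega
\end{equation}
hold for $k\in K$. At $k=M$, equation \eqref{eq:adj} is no
restriction: it defines $\psi(M)$.
\end{definition}

\begin{remark}
These are the conditions of the discrete-time maximum principle.
Noether's theorem is a statement about their solutions, so the
principle itself is not used below. The abnormal case $\psi_0=0$ is
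included.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Integrals of Motion}

Let $s=(s_1,\ldots,s_\rho)$ range over an open ball centered at
$0\in\mathbb{R}^\rho$. We write $\partial_i$ for the partial
derivative with respect to $s_i$ at $s=0$, and
$\Delta a_k=a_{k+1}-a_k$. Throughout, a \emph{transformation} is a map
$X(k,x,u,s)\in\mathbb{R}^n$ with $X(k,x,u,0)=x$, a \emph{gauge term}
is a real function $\Phi(k,x,u,s)$, and the derivatives $\partial_i X$
and $\partial_i\Phi$ are assumed to exist. Along a given pair we put
\begin{equation*}
X_k(s)=X(k,x(k),u(k),s)\,,\qquad \Phi_k(s)=\Phi(k,x(k),u(k),s)\,.
\end{equation*}

\begin{definition}[cf.\ {\cite[Definition~3.1]{Torres}}]
\label{def:inv}
Problem $(P)$ is \emph{quasi-invariant} under $X$ up to $\Phi$ if,
for every admissible pair and $k=M,\ldots,M+N-2$, there are controls
$u(k,s)\in\Omega$ with $u(k,0)=u(k)$, continuous at $s=0$ along each
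coordinate axis, such that
\begin{align}
L(k,X_k(s),u(k,s))
  &=L(k,x(k),u(k))+\Delta\Phi_k(s)+\delta^0_k(s)\,,\label{eq:invL}\\
\varphi(k,X_k(s),u(k,s))
  &=X_{k+1}(s)+\delta_k(s)\,,\label{eq:invphi}
\end{align}
where the remainders satisfy $\partial_i\delta^0_k=0$ and
$\partial_i\delta_k=0$ for $i=1,\ldots,\rho$.
\end{definition}

\begin{remark}
We have spelled out what is implicit in \cite{Torres}. The conclusion
there contains $\partial_i\Phi$, and the proof inserts $u(k,s)$ in
the maximality condition and uses the derivatives
$\partial_i u(k,\cdot)$. Existence of those derivatives implies the
continuity required here.
\end{remark}

\begin{theorem}[Discrete-Time Noether Theorem]
\label{th:main}
Assume {\rm (A)}, and let $(P)$ be quasi-invariant under $X$ up to
$\Phi$ in the sense of Definition~\ref{def:inv}. Then, along every
extremal, each of the quantities
\begin{equation*}
C_i(k)=\psi_0\,\partial_i\Phi_k+\psi(k)\cdot\partial_i X_k\,,
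\qquad i=1,\ldots,\rho\,,
\end{equation*}
is independent of $k\in K$.
\end{theorem}

\begin{remark}
The invariance identities at $k=M+N-1$ would involve $u(M+N)$, which
is not part of the problem. If $u$, $X$ and $\Phi$ are extended to
time $M+N$ so that these identities hold, the proof gives
$C_i(M+N)=C_i(M+N-1)$ as well. The boundary conditions may be changed
or dropped: all that matters is that \eqref{eq:invL} and
\eqref{eq:invphi} hold along the extremal considered.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $i$ and $k\in\{M,\ldots,M+N-2\}$. Restrict $s$ to the $i$-th axis,
regard it as a real variable, and write $f\doteq g$ when
$(f-g)'(0)=0$. By the mean value theorem in $x$, the continuity of
$\partial H_k/\partial x$, and \eqref{eq:adj},
\begin{equation*}
H_k(X_k(s),u(k,s))-H_k(x(k),u(k,s))
=\bigl(\psi(k)+o(1)\bigr)\cdot\bigl(X_k(s)-x(k)\bigr)\,,
\end{equation*}
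because $(X_k(s),u(k,s))\to(x(k),u(k))$ as $s\to0$. Since
$X_k(s)-x(k)=O(s)$, we get
\begin{equation}
\label{eq:key}
\begin{split}
H_k(x(k),u(k,s))
&\doteq H_k(X_k(s),u(k,s))-\psi(k)\cdot X_k(s)\\
&\doteq \Delta\bigl[\psi_0\Phi_k(s)+\psi(k)\cdot X_k(s)\bigr]\,,
\end{split}
\end{equation}
the second step being the substitution of \eqref{eq:invL} and
\eqref{eq:invphi} in $H_k$. So the left-hand side is differentiable
at $s=0$, with derivative $\Delta C_i(k)$. By \eqref{eq:max} it has a
maximum at $s=0$. Hence $\Delta C_i(k)=0$.
\end{proof}

\begin{remark}
\label{rem:stat}
Two features of the proof will be used in Section~\ref{sec:cv}.
First, it involves $X$ and $\Phi$ only through the curves
$s\mapsto X_k(s)$ and $s\mapsto\Phi_k(s)$, which may therefore depend
on the whole trajectory. Second, maximality enters only after
\eqref{eq:key}. If $\Omega=\mathbb{R}^r$, the data are $C^1$, and
$\partial_i u(k,\cdot)$ exists, it can be replaced by the stationarity
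condition $\frac{\partial H_k}{\partial u}(x(k),u(k))=0$, which also
makes the derivative of the left-hand side of \eqref{eq:key} vanish.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Two Examples}

Both examples have $n=r=\rho=1$. In the first, the transformed
controls are continuous but cannot always be chosen differentiable.

\begin{example}
Let $\Omega=\mathbb{R}$, $L=(u^3-k)^2$ and $\varphi=x+u^3$, and take
\begin{equation*}
X=x+ks\,,\qquad \Phi=\bigl(2x-k(k-1)\bigr)s\,,\qquad
u(k,s)=\sqrt[3]{u(k)^3+s}\,.
\end{equation*}
Along an admissible pair $\Delta\Phi_k(s)=2s\,(u(k)^3-k)$, so
\eqref{eq:invL} and \eqref{eq:invphi} hold with $\delta^0_k(s)=s^2$
and $\delta_k=0$. Theorem~\ref{th:main} gives the integral of motion
\begin{equation*}
\psi_0\bigl(2x(k)-k(k-1)\bigr)+k\,\psi(k)\,.
\end{equation*}
Fix $j\in\{M,\ldots,M+N-2\}$. For suitable boundary values there is an
extremal with $\psi_0=-1/2$, $\psi\equiv-j$ and $u(k)^3=k-j$. Along
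it, \eqref{eq:invphi} forces $u(j,s)^3=s+o(s)$, so no choice of
$u(j,s)$ is differentiable at $s=0$.
\end{example}

The second example shows that continuity cannot be deleted from
Definition~\ref{def:inv}, even under all the smoothness and convexity
assumptions that \cite{Torres} places on $L$, $\varphi$, $\Omega$
and $X$.

\begin{example}
\label{ex:jump}
Let $N\ge3$, $\Omega=[1,2]$, $L=0$, $\varphi=xu$ and
$x(M)=x(M+N)=0$. Every admissible state sequence is zero. Take
$X=x+s$, $\Phi=0$, $u(k,0)=u(k)$, and $u(k,s)=1$ for $s\ne0$. Then
\eqref{eq:invL} and \eqref{eq:invphi} hold with zero remainders. The
choice
\begin{equation*}
x(k)=0\,,\qquad u(k)=2\,,\qquad \psi_0=-1\,,\qquad \psi(k)=2^{-k}
\end{equation*}
is an extremal, since $\psi(k)=2\psi(k+1)$ and $H_k(0,v)=0$ for all
$v$. However, $C_1(k)=2^{-k}$ is not constant.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Discrete Calculus of Variations}
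\label{sec:cv}

We finish by deriving Corollaries~5.1 and~5.2 of \cite{Torres}. In
this section the Lagrangian is $C^1$ for each fixed $k$ and need not
be convex. As before, $\delta^0_k$ denotes a remainder with
$\partial_i\delta^0_k=0$ for all $i$.

\subsection{The Fundamental Problem}

For the functional $\sum_{k\in K}L(k,x(k),x(k+1))$, let $L_0(k)$ and
$L_1(k)$ be the values of $\partial L/\partial x$ and
$\partial L/\partial u$ at $(k,x(k),x(k+1))$. Form $X_k$ and $\Phi_k$
with $u(k)=x(k+1)$.

\begin{corollary}
Let $L$ be $C^1$. Suppose that, for $k=M,\ldots,M+N-2$, the sequence
$x(\cdot)$ satisfies the Euler--Lagrange equation
$L_0(k+1)+L_1(k)=0$ and the quasi-invariance identity
\begin{equation*}
L(k,X_k(s),X_{k+1}(s))
=L(k,x(k),x(k+1))+\Delta\Phi_k(s)+\delta^0_k(s)\,.
\end{equation*}
Then, for each $i$, the quantity
$L_1(k-1)\cdot\partial_iX_k-\partial_i\Phi_k$ is the same for
$k=M+1,\ldots,M+N-1$.
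\end{corollary}

\begin{proof}
Take $\varphi=u$, $u(k,s)=X_{k+1}(s)$, $\psi_0=-1$ and
$\psi(k+1)=L_1(k)$. Then \eqref{eq:invphi} and stationarity hold by
construction, \eqref{eq:invL} is assumed, and \eqref{eq:adj} for
$k>M$ is the Euler--Lagrange equation. Apply Remark~\ref{rem:stat}.
\end{proof}

\subsection{Higher-Order Discrete Problems}

Now consider $\sum_{k\in K}L(k,x(k),\ldots,x(k+m))$, where
$1\le m\le N$. The functions $L$, $X$ and $\Phi$ have arguments
$(x^0,\ldots,x^m)$ in place of $(x,u)$, and $X=x^0$ at $s=0$. Let
$L_j(k)$, $X_k(s)$ and $\Phi_k(s)$ be the values of
$\partial L/\partial x^j$, $X$ and $\Phi$ at
$(k,x(k),\ldots,x(k+m))$.

\begin{corollary}
Let $L$ be $C^1$. Suppose that, for $k=M,\ldots,M+N-m-1$, the sequence
$x(\cdot)$ satisfies the Euler--Poisson equation
$\sum_{l=0}^m L_l(k+m-l)=0$ and the quasi-invariance identity
\begin{multline*}
L(k,X_k(s),\ldots,X_{k+m}(s))\\
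=L(k,x(k),\ldots,x(k+m))+\Delta\Phi_k(s)+\delta^0_k(s)\,.
\end{multline*}
Then, for each $i$, the quantity
\begin{equation}
\label{eq:higher}
\partial_i\Phi_k
+\sum_{j=0}^{m-1}\sum_{l=0}^{j}L_l(k+j-l)\cdot\partial_iX_{k+j}
\end{equation}
is the same for $k=M,\ldots,M+N-m$.
\end{corollary}

\begin{proof}
As in \cite{Torres}, use the state $(x(k),\ldots,x(k+m-1))$, the
control $x(k+m)$, and the shift
$\varphi(k,x^0,\ldots,x^{m-1},u)=(x^1,\ldots,x^{m-1},u)$. Take
$(X_k(s),\ldots,X_{k+m-1}(s))$ as transformed state and $X_{k+m}(s)$
as transformed control. Then \eqref{eq:invphi} holds with zero
remainder, and \eqref{eq:invL} is assumed. Put $\psi_0=-1$ and
\begin{equation*}
\psi^j(k)=-\sum_{l=0}^{j}L_l(k+j-l)\,,\qquad j=0,\ldots,m-1\,.
\end{equation*}
We have $\psi^0(k)=-L_0(k)$ and $\psi^j(k)=-L_j(k)+\psi^{j-1}(k+1)$
for $j\ge1$, which is \eqref{eq:adj}. Stationarity reads
$-L_m(k)+\psi^{m-1}(k+1)=0$, which is the Euler--Poisson equation.
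By Remark~\ref{rem:stat}, $C_i(k)$ is constant, and \eqref{eq:higher}
equals $-C_i(k)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{thebibliography}{99}

\bibitem{Bourdin}
L.~Bourdin. Variational integrator for fractional Pontryagin's
systems. Existence of a discrete fractional Noether's theorem.
arXiv:1203.1707, 2012.

\bibitem{Danskin}
J.~M. Danskin. The theory of max-min, with applications.
\emph{SIAM J. Appl. Math.}, 14:641--664, 1966.

\bibitem{Djukic}
Dj.~S. Djuki\'c. Noether's theorem for optimum control systems.
\emph{Internat. J. Control}, 18:667--672, 1973.

\bibitem{Konopik}
M.~Konopik, R.~T. Sato Mart\'{\i}n de Almagro, S.~Maslovskaya,
S.~Ober-Bl\"obaum, and S.~Leyendecker. Variational integrators for a
new Lagrangian approach to control affine systems with a quadratic
Lagrange term. arXiv:2502.04742, 2025.

\bibitem{Logan}
J.~D. Logan. First integrals in the discrete variational calculus.
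\emph{Aequationes Math.}, 9:210--220, 1973.

\bibitem{Maeda}
S.~Maeda. Extension of discrete Noether theorem.
\emph{Math. Japonica}, 26:85--90, 1981.

\bibitem{MalinowskaSidiAmmi}
A.~B. Malinowska and M.~R. Sidi Ammi. Noether's theorem for control
problems on time scales. arXiv:1406.0705, 2014.

\bibitem{MarsdenWest}
J.~E. Marsden and M.~West. Discrete mechanics and variational
integrators. \emph{Acta Numerica}, 10:357--514, 2001.

\bibitem{MilgromSegal}
P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets.
\emph{Econometrica}, 70:583--601, 2002.

\bibitem{Noether}
E.~Noether. Invariante Variationsprobleme. \emph{Nachr. Ges. Wiss.
G\"ottingen, Math.-Phys. Kl.}, pages 235--257, 1918.

\bibitem{RochaTorres}
E.~A.~M. Rocha and D.~F.~M. Torres. Quadratures of Pontryagin
extremals for optimal control problems. arXiv:math/0511355, 2005.

\bibitem{Schaft}
A.~J. van der Schaft. Symmetries in optimal control.
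\emph{SIAM J. Control Optim.}, 25:245--259, 1987.

\bibitem{Sussmann}
H.~J. Sussmann. Symmetries and integrals of motion in optimal control.
In \emph{Geometry in Nonlinear Control and Differential Inclusions},
pages 379--393. Polish Acad. Sci., Warsaw, 1995.

\bibitem{TorresEJC}
D.~F.~M. Torres. On the Noether theorem for optimal control.
\emph{European J. Control}, 8:56--63, 2002.

\bibitem{Torres}
D.~F.~M. Torres. Integrals of motion for discrete-time optimal control
problems. In \emph{Control Applications of Optimisation 2003}, IFAC
Workshop Series, pages 33--38, 2003. arXiv:math/0301276.

\bibitem{TorresQuasi}
D.~F.~M. Torres. Quasi-invariant optimal control problems.
\emph{Port. Math. (N.S.)}, 61:97--114, 2004.

\end{thebibliography}

\end{document}
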